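# Orthogonal Matching Pursuit Does Not Recover Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit recovers a sparse vector from a nearly minimal number of Gaussian measurements. Its matrix counterpart, orthogonal rank-one matrix pursuit (OR1MP), adds the leading singular pair of the gradient at each step and refits the weights of all selected pairs by least squares. This paper shows that OR1MP has no such guarantee. For every nonzero $d\times d$ target and every number $n\le d^2-3d$ of Gaussian measurements, almost surely no iterate equals the target, even if the target has rank one and there is no noise. Since $n=d^2$ suffices, the sample complexity of exact recovery is $d^2-O(d)$. The failure is also quantitative: while the training residual decays geometrically, the relative error after $k$ steps stays above $(k+1)^{-2\log(400n/d)}$ for $k$ up to order $d$. Finally, we show that refitting the selected singular vectors, and not only their weights, restores exact recovery within $4\kappa r+1$ steps, where $r$ is the rank of the target and $\kappa$ is a restricted condition number of the design.

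**Keywords:** Greedy algorithms, Matrix sensing, Orthogonal matching pursuit, Lower bounds, Greedy low-rank learning

## 1 Introduction

Greedy algorithms build a structured model one component at a time. In sparse regression the standard example is orthogonal matching pursuit (OMP), which selects the predictor most correlated with the residual and then refits all selected predictors. OMP recovers an $s$-sparse vector in $\mathbb R^p$ from $O(s\log p)$ Gaussian measurements (Tropp and Gilbert, 2007), and it needs only $O(s)$ steps under a restricted isometry property (T. Zhang, 2011).

Many guarantees for sparse vectors have been carried over to low-rank matrices. Basis pursuit becomes nuclear norm minimization (Recht et al., 2010; Candès and Plan, 2011), iterative hard thresholding becomes singular value projection (Jain et al., 2010), and CoSaMP becomes ADMiRA (Lee and Bresler, 2010). Each of these recovers a $d\times d$ matrix of rank $r$ from $O(rd)$ Gaussian measurements.

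The counterpart of OMP is the orthogonal rank-one matrix pursuit (OR1MP) of Wang et al. (2015). It is attractive for large problems because a step costs one leading singular pair and one small least squares fit. Its training residual is known to decay geometrically. With fewer measurements than entries, however, a small residual need not mean a small error. To our knowledge, it has remained open whether OR1MP recovers a low-rank matrix from $O(rd)$ Gaussian measurements, or from any number well below $d^2$.

This paper answers the question in the negative. OR1MP needs more than $d^2-3d$ measurements for exact recovery, whatever the rank of the target. It is not surprising that the first $r$ selected pairs miss the true singular vectors. The real issue is whether later steps can repair these mistakes, as they do for OMP. We show that they cannot until the selected matrices span almost the whole space. We also show that, over a number of steps proportional to $d$, the error can decay only polynomially.

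The argument rests on an identity for least squares residuals. The relative drop in training error at one step determines the distance of the new residual from the span of all earlier residuals. A step that makes progress therefore exposes an unexplored part of the design, and the resulting noise pushes the next singular pair out of the subspaces seen so far. A dimension count turns this observation into the failure of exact recovery, and a determinant inequality turns it into the error bound.

The obstruction disappears once earlier singular vectors are allowed to move. We prove that the version of the algorithm that refits its factors to a stationary point recovers the target in at most $4\kappa r+1$ steps. The bounds we know for this method are of order $\kappa r\log(1/\text{accuracy})$ or $\kappa^2r$.

We use the following notation. For matrices, $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. The column and row spaces of $X$ are $\mathrm{col}(X)$ and $\mathrm{row}(X)$. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $x_+=\max\{x,0\}$, and logarithms are natural. A standard Gaussian matrix has independent $N(0,1)$ entries.

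## 2 Matrix sensing and greedy rank-one algorithms

This section introduces the model and the two algorithms, and then relates them to earlier work.

### 2.1 Model

We observe
$$y=\mathcal A(M)+\varepsilon\in\mathbb R^n,\qquad \mathcal A(X)=\big(\langle A_i,X\rangle\big)_{i=1}^n,$$
where $M\in\mathbb R^{d\times d}$ is unknown and has rank $r$. The adjoint of $\mathcal A$ is $\mathcal A^*(x)=\sum_ix_iA_i$.

Both algorithms start from $X_0=0$. Given $X_k$, put
$$z_k=y-\mathcal A(X_k),\qquad G_k=\mathcal A^*(z_k),\qquad \lambda_k=\|G_k\|_{op}.$$
If $G_k=0$, the algorithm stops. We then write $K=k$ and set $X_j=X_K$ for $j>K$. Otherwise a fixed measurable rule applied to $G_k$ selects unit vectors with
$$G_kv_{k+1}=\lambda_ku_{k+1},\qquad G_k^\top u_{k+1}=\lambda_kv_{k+1}. \tag{1}$$
We call $W_{k+1}=u_{k+1}v_{k+1}^\top$ the selected atom.

### 2.2 Orthogonal rank-one matrix pursuit

OR1MP refits the weights of all selected atoms:
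$$X_{k+1}=\arg\min\big\{\|y-\mathcal A(X)\|:\ X\in\mathrm{span}(W_1,\dots,W_{k+1})\big\}. \tag{2}$$
The residual $z_k$ is orthogonal to $\mathcal A(W_1),\dots,\mathcal A(W_k)$, whereas $\langle z_k,\mathcal A(W_{k+1})\rangle=\lambda_k>0$. Hence the vectors $\mathcal A(W_j)$ are linearly independent, the minimizer in (2) is unique, $\|z_k\|$ strictly decreases, and $K\le\min\{n,d^2\}$.

### 2.3 Refitted pursuit

The refitted pursuit takes as $X_{k+1}$ any matrix of rank at most $k+1$ such that
$$\|z_{k+1}\|\le\min_{\theta\in\mathbb R}\|z_k-\theta\mathcal A(W_{k+1})\|,\qquad G_{k+1}^\top X_{k+1}=0,\qquad G_{k+1}X_{k+1}^\top=0. \tag{3}$$
The two equalities hold at every stationary point of $(U,V)\mapsto\|y-\mathcal A(UV^\top)\|^2$ with $U,V\in\mathbb R^{d\times(k+1)}$. Thus (3) describes a line search along the new atom, followed by local descent on the factors. Neither global nor second-order optimality is required.

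### 2.4 Related algorithms

OR1MP is the orthogonal greedy algorithm for the dictionary of rank-one matrices of unit Frobenius norm. The general theory of that algorithm gives a noiseless residual of order $\|M\|_*/\sqrt k$ (DeVore and Temlyakov, 1996). Wang et al. (2015) prove geometric decay of the residual, and Khanna et al. (2016) and Yao and Kwok (2016) extend the method to structured atoms and to other losses. A restricted isometry converts a residual bound into an error bound only while $k+r$ is within its order, which for Gaussian designs means $k\lesssim n/d$. These results therefore leave recovery undecided.

The difficulty posed by a continuum of correlated atoms has been recognized before. ADMiRA (Lee and Bresler, 2010) replaces its atoms at every iteration. Elvira et al. (2021) study when OMP identifies the atoms of a continuous dictionary in the minimal number of steps, and observe that this can fail for smooth kernels. Our lower bounds allow the algorithm to continue far beyond that number.

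Shalev-Shwartz et al. (2011) refit a full $k\times k$ core between the selected singular vectors. Guarantees for this method need rank of order $\kappa r\log(1/\text{accuracy})$ (see also Khanna et al., 2017), and local search needs rank of order $\kappa^2r$ (Axiotis and Sviridenko, 2021).

The refitted pursuit is the rectangular form of the rank-incremental method of Journée et al. (2010) and of greedy low-rank learning (Li et al., 2021). Landscape results apply to it when the refits reach second-order points. They cover nearly isometric designs (Bhojanapalli et al., 2016), but for general $\kappa$ they require rank of order $\kappa^2r$ (R. Y. Zhang, 2025). Liu and Barber (2020) attain rank of order $\kappa r$ by a different method, which thresholds a full gradient step.

## 3 Recovery properties of greedy rank-one algorithms

We first show that OR1MP fails on Gaussian designs, and then that the refitted pursuit succeeds under a restricted eigenvalue condition.

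### 3.1 Assumptions

**(C1)** $d\ge4$, the target $M\ne0$ is fixed, and $\varepsilon$ is fixed or independent of $\mathcal A$.

**(C2)** The entries of $A_1,\dots,A_n$ are independent $N(0,1/n)$ variables.

**(C3)** There are $0<\mu\le L$ such that, with $\kappa=L/\mu$ and $\bar k=\lfloor4\kappa r\rfloor+1$,
$$\|\mathcal A(X)\|^2\le L\|X\|_F^2\ \text{ if }\mathrm{rank}(X)=1,\qquad \|\mathcal A(X)\|^2\ge\mu\|X\|_F^2\ \text{ if }\mathrm{rank}(X)\le\bar k+r.$$

The lower bounds use (C1) and (C2), so they concern a typical design and every target. The guarantee for the refitted pursuit uses only (C3).

We say that $\mathcal A$ has the restricted isometry property (RIP) of order $q$ with constant $\delta$ if $\big|\|\mathcal A(X)\|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\mathrm{rank}(X)\le q$. Under (C2) with $n\ge Crd$, for an absolute constant $C$, the RIP of order $6r$ holds with $\delta=1/10$ with high probability (Candès and Plan, 2011). In that case (C3) holds with $\kappa=11/9$ and $\bar k\le5r$.

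### 3.2 Main results

The proofs are in Appendix A. The first theorem determines the sample complexity of OR1MP up to a lower-order term.

**Theorem 1.** *Assume (C1) and (C2). With probability one, the atoms selected by OR1MP satisfy*
$$M\notin\mathrm{span}(W_1,\dots,W_k)\qquad\text{for all }k\le\min\{K,\ d^2-3d\}.$$
*In particular, if $n\le d^2-3d$, then almost surely no iterate equals $M$. If $n\ge d^2$ and $\varepsilon=0$, then almost surely $X_K=M$.*

Because the exceptional designs form a null set, Theorem 1 holds for every distribution of $\mathcal A$ that has a density. It also shows that extra data do not buy a short run. However large $n$ is, exact recovery takes more than $d^2-3d$ steps.

The next theorem bounds the distance from $M$ to the span of the atoms. It therefore also applies to any reweighting or pruning of these atoms after the run.

**Theorem 2.** *Assume (C1), (C2) and $d\le n\le d^2/4$, and put $p=2\log(400n/d)$. With probability at least $1-de^{-d/72}$, OR1MP satisfies*
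$$\|z_k\|\le\exp\Big(-\frac{kd}{512n}\Big)\|y\|\qquad\text{for all }k\ge0, \tag{4}$$
*and*
$$\min_{X\in\mathrm{span}(W_1,\dots,W_k)}\|X-M\|_F\ge\frac{\|M\|_{op}}{(k+1)^{p}}\qquad\text{for all }k\le\min\Big\{K,\ \frac d{16}-r\Big\}. \tag{5}$$

The algorithm is usually stopped once the residual reaches a tolerance. Combining (4) and (5) gives the following consequence.

**Corollary 3.** *In the setting of Theorem 2, let $0<\eta<1$, and let $\hat k$ be the first $k$ with $\|z_k\|\le\eta\|y\|$. Put $k_\eta=\lceil512(n/d)\log(1/\eta)\rceil$. If $k_\eta+r\le d/16$, then with probability at least $1-de^{-d/72}$,*
$$\|X_{\hat k}-M\|_F\ge\|M\|_{op}\,(k_\eta+1)^{-p}.$$

Thus, for a fixed ratio $n/d$, the error decreases no faster than a negative power of $\log(1/\eta)$.

One may ask whether (5) can be improved to a fixed power of $d/n$ that is valid for all $k$. The next result shows that it cannot.

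**Proposition 4.** *Let $\varepsilon=0$, $k_0=0$ and $k_{\ell+1}=(k_\ell+r)^2+1$. If $\mathcal A$ has the RIP of order $k_\ell+r$ with constant $\delta\le1/2$, then OR1MP satisfies $\|X_{k_\ell}-M\|_F\le C_{\ell,r}\,\delta^{\ell}\|M\|_F$, where $C_{\ell,r}$ depends only on $\ell$ and $r$.*

For fixed $\ell$ and $r$, a Gaussian design has $\delta$ of order $\sqrt{d/n}$. The best error along the path therefore falls below every fixed power of $d/n$ as $n/d$ grows, although by Theorem 1 it is not zero.

We now turn to the refitted pursuit.

**Theorem 5.** *Assume (C3). Every run of the refitted pursuit satisfies*
$$\|z_{\bar k}\|\le\|\varepsilon\|\qquad\text{and}\qquad\|X_{\bar k}-M\|_F\le\frac{2\sqrt{\bar k+r}}{\mu}\,\|\mathcal A^*(\varepsilon)\|_{op}.$$
*In particular, if $\varepsilon=0$, it recovers $M$ exactly in at most $4\kappa r+1$ steps.*

The number of steps depends neither on the accuracy nor on the singular values of $M$. Two examples contrast the algorithms.

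**Example 1 (A rank-one target without noise).** Let $r=1$, $\varepsilon=0$ and $n=\rho d$ for a large constant $\rho$, and let $d\to\infty$. With high probability the refitted pursuit recovers $M$ in five steps, while OR1MP never recovers it. For any fixed $\gamma>0$, OR1MP needs at least $\gamma^{-1/p}-1$ steps to reach relative error $\gamma$. Its training residual reaches the same relative level in $O(\log(1/\gamma))$ steps.

**Example 2 (Low-rank regression with small noise).** Keep $r$ and $\rho=n/d\ge Cr$ fixed, let $\|M\|_{op}=1$, and let $\varepsilon\sim N(0,\sigma^2I/n)$. Then $\|\mathcal A^*(\varepsilon)\|_{op}=O_p(\sigma\sqrt{d/n})$. By Theorem 5, the refitted pursuit has error $O_p(\sigma\sqrt{rd/n})$, which is the minimax order (Candès and Plan, 2011). By Theorem 2, each of the first $d/16-r$ iterates of OR1MP has error at least $d^{-p}$, however small $\sigma$ is. No stopping rule within this range is therefore rate optimal uniformly in $\sigma$.

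## 4 Conclusion

The recovery guarantee of OMP does not extend to the rank-one dictionary. When only the weights are refitted, exact recovery requires $d^2-O(d)$ Gaussian measurements, and geometric decay of the training residual conceals a much slower decay of the error. When the factors are also refitted, $O(rd)$ measurements and $O(r)$ steps suffice.

Several questions remain. Our quantitative bound covers the first $d/16-r$ steps, and beyond them we show only that the error is nonzero. For fixed $k$ and $r$, the power of $d/n$ is of order $\log k$ in (5) and of order $\log\log k$ in Proposition 4, and we do not know the correct order. Finally, the lower bounds do not cover designs without a density, such as entrywise sampling or exactly orthonormal measurements.

## Appendix A. Proofs

This appendix proves the main results. Three auxiliary lemmas are deferred to Appendix B. For Theorems 1 and 2 we condition on $\varepsilon$ and treat it as fixed.

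The lower bounds depend on tracking what OR1MP has learned about the design. On the event $\{K\ge k\}$, define
$$\mathcal S_k=\mathrm{span}(M,W_1,\dots,W_k),\qquad h_k=\mathrm{dist}\big(z_k,\ \mathrm{span}(z_0,\dots,z_{k-1})\big).$$
Let $\Pi_k$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto $\mathcal S_k$. Let $\mathcal F_k$ be the $\sigma$-field generated by
$$\mathcal A(M),\ G_0,\ \mathcal A(W_1),\ G_1,\ \dots,\ G_{k-1},\ \mathcal A(W_k),$$
where the list ends early if the algorithm stops. The atoms $W_1,\dots,W_k$ and the residuals $z_0,\dots,z_k$ are $\mathcal F_k$-measurable. Part (i) of the next lemma is the Gaussian conditioning argument of Bolthausen (2014) and Bayati and Montanari (2011).

**Lemma 6.** *Assume (C1) and (C2). The following hold on $\{K\ge k\}$.*

*(i) Given $\mathcal F_k$, the matrix $G_k$ is distributed as $\bar G_k+n^{-1/2}h_k(\Xi-\Pi_k\Xi)$, where $\bar G_k$ is $\mathcal F_k$-measurable and $\Xi$ is an independent standard Gaussian matrix.*

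*(ii) We have $h_0=\|z_0\|$ and, for $k\ge1$,*
$$h_k^2=\|z_k\|^2\Big(1-\frac{\|z_k\|^2}{\|z_{k-1}\|^2}\Big). \tag{6}$$

**Proof.** (i) Suppose an isotropic Gaussian vector is observed through linear functionals, each chosen as a function of the earlier observations. Given the observations, its component orthogonal to these functionals is still centered and isotropic Gaussian on that complement. This follows by induction, since orthogonal components of such a vector are independent.

Regard $\mathcal A$ as an element of $\mathbb R^n\otimes\mathbb R^{d\times d}$, and let $\mathcal R=\mathrm{span}(z_0,\dots,z_{k-1})$. The functionals that generate $\mathcal F_k$ span $\mathbb R^n\otimes\mathcal S_k+\mathcal R\otimes\mathbb R^{d\times d}$. The orthogonal complement is $\mathcal R^\perp\otimes\mathcal S_k^\perp$. This component of $\mathcal A$ contributes to $\mathcal A^*(z_k)$ an isotropic Gaussian element of $\mathcal S_k^\perp$ with variance $h_k^2/n$ in each direction. The rest of $\mathcal A^*(z_k)$ is $\mathcal F_k$-measurable.

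(ii) For $k\ge1$, the space $\mathcal R$ is spanned by $z_{k-1}$ and the differences $z_{j-1}-z_j$ with $1\le j\le k-1$. These differences lie in the span of $\mathcal A(W_1),\dots,\mathcal A(W_{k-1})$, so they are orthogonal to both $z_{k-1}$ and $z_k$. The projection of $z_k$ onto $\mathcal R$ therefore equals its projection onto $z_{k-1}$. Since $\langle z_k,z_{k-1}\rangle=\|z_k\|^2$, (6) follows. ∎

Let $\Sigma$ be the set of pairs of unit vectors in $\mathbb R^d$. It has dimension $N=2d-2$. For $(u,v)\in\Sigma$, let
$$T(u,v)=\{ub^\top+av^\top:\ a,b\in\mathbb R^d\},$$
a space of dimension $2d-1$. We call a subspace $\mathcal S\subset\mathbb R^{d\times d}$ *regular* if, for every $i\ge1$,
$$\dim\big\{(u,v)\in\Sigma:\ \dim(\mathcal S\cap T(u,v))\ge i\big\}\le N-2i.$$
The outer dimension is that of a semialgebraic set, with $\dim\emptyset=-\infty$.

**Proof of Theorem 1.** Write $\omega_k=((u_j,v_j))_{j\le k}\in\Sigma^k$. We prove the following statement by induction on $k\le d^2-3d$:
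$$\mathbb P(K\ge k,\ \omega_k\in Z)=0\quad\text{for every semialgebraic }Z\subset\Sigma^k\text{ with }\dim Z<kN. \tag{7}$$
For $k=0$ the set $Z$ is empty. Suppose (7) holds for some $k<d^2-3d$, and let $Z\subset\Sigma^{k+1}$ be semialgebraic with $\dim Z<(k+1)N$.

Let $Z'\subset\Sigma^k$ be the union of the set $Z_k$ of Lemma 8 and the set of points over which the fiber of $Z$ has dimension $N$. Then $Z'$ is semialgebraic and $\dim Z'<kN$. By the induction hypothesis we may discard the event $\omega_k\in Z'$.

If $K\ge k+1$, then $z_k\ne0$. Since the residual norms strictly decrease, Lemma 6(ii) gives $h_k>0$. Consider therefore the $\mathcal F_k$-measurable event $\{K\ge k,\ h_k>0,\ \omega_k\notin Z'\}$. On this event $\mathcal S_k$ is regular, and the fiber of $Z$ over $\omega_k$ has dimension less than $N$. By Lemma 6(i), $G_k$ has a conditional density on a translate of $\mathcal S_k^\perp$. Lemma 9 shows that, with conditional probability one, no singular pair of $G_k$ lies in that fiber. This proves (7) for $k+1$.

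Taking $Z=Z_k$ in (7) shows that $M,W_1,\dots,W_k$ are almost surely linearly independent on $\{K\ge k\}$. This is the first assertion. The second follows because $K\le n$ and every iterate lies in $\mathrm{span}(W_1,\dots,W_K)$. Finally, if $n\ge d^2$, then $\mathcal A$ is almost surely injective. When $\varepsilon=0$, the equation $G_K=\mathcal A^*\mathcal A(M-X_K)=0$ then forces $X_K=M$. ∎

Theorem 2 needs a deterministic inequality. It says that rank-one matrices that keep introducing new directions on both sides cannot approximate $M$ quickly, whatever their weights.

**Lemma 7.** *Let $M\neq0$ and $0<\phi\le e^{-1/2}$. Suppose the unit vectors $u_j,v_j$ satisfy, for $1\le j\le k$,*
$$\begin{aligned}\mathrm{dist}\big(u_j,\ \mathrm{col}(M)+\mathrm{span}(u_1,\dots,u_{j-1})\big)&\ge\phi,\\ \mathrm{dist}\big(v_j,\ \mathrm{row}(M)+\mathrm{span}(v_1,\dots,v_{j-1})\big)&\ge\phi.\end{aligned} \tag{8}$$
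*Then, with $\alpha=2\log(1/\phi)$, every $\theta\in\mathbb R^k$ satisfies*
$$\Big\|M-\sum_{j=1}^k\theta_ju_jv_j^\top\Big\|_F\ge\|M\|_{op}\,(k+1)^{-\alpha-1/2}.$$

**Proof.** Rescale so that $\|M\|_{op}=1$. Fix a singular value decomposition of $M$ with leading pair $(a_0,b_0)$. Let $P$ and $Q$ project onto the orthogonal complements of the other $r-1$ left and right singular vectors. Put $a_j=Pu_j$ and $b_j=Qv_j$. These vectors have norm at most one. By (8), $a_j$ is at distance at least $\phi$ from $\mathrm{span}(a_0,\dots,a_{j-1})$, and likewise for $b_j$.

The matrix
$$E=P\Big(M-\sum_j\theta_ju_jv_j^\top\Big)Q=a_0b_0^\top-\sum_j\theta_ja_jb_j^\top$$
has rank at most $k+1$. It therefore suffices to prove $\|E\|_*\ge(k+1)^{-\alpha}$.

Let $t_1\ge\dots\ge t_k$ be the ordered values of $|\theta_1|,\dots,|\theta_k|$, and put
$$\tau_j=\|E\|_*+\sum_{i>j}t_i,\qquad 0\le j\le k.$$
Let $E_j$ be obtained from $E$ by keeping $a_0b_0^\top$ and only the $j$ terms with the largest weights. Then $\|E_j\|_*\le\tau_j$.

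Write $E_j=FDH^\top$, where $D$ is diagonal of order $j+1$, and $F$ and $H$ list the retained vectors in their original order. The product of the $j+1$ largest singular values of $E_j$ equals
$$|\det D|\,\det(F^\top F)^{1/2}\det(H^\top H)^{1/2}.$$
By Gram–Schmidt, each of the last two factors is at least $\phi^j$. The arithmetic–geometric mean inequality now gives
$$\Big(\frac{\tau_j}{j+1}\Big)^{j+1}\ge e^{-\alpha j}\prod_{i=1}^jt_i. \tag{9}$$

We claim that $\tau_j\ge(j+1)^{-\alpha}$ for all $j\le k$. For $j=0$ this is (9). Suppose $j\ge1$ is the first index at which it fails. Since $\alpha\ge1$, for $1\le i\le j$ we have
$$(j+1-i)\,t_i\ge\tau_{i-1}-\tau_j\ge i^{-\alpha}-(j+1)^{-\alpha}\ge i^{-\alpha}\,\frac{j+1-i}{j+1}.$$
Thus $t_i\ge i^{-\alpha}/(j+1)$, and (9) yields $\tau_j^{j+1}\ge(e^jj!)^{-\alpha}$. Moreover $e^jj!\le(j+1)^{j+1}$, because $\log j!\le\int_1^{j+1}\log x\,dx$. Hence $\tau_j\ge(j+1)^{-\alpha}$, a contradiction. The case $j=k$ of the claim proves the lemma. ∎

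**Proof of Theorem 2.** Let $\mathcal E$ be the event of Lemma 10. On $\mathcal E$,
$$\tfrac14\sqrt{d/n}\,\|z_k\|\le\lambda_k\le4\|z_k\|. \tag{10}$$
The refit (2) does at least as well as a line search along $W_{k+1}$. Therefore, for $k<K$,
$$\|z_k\|^2-\|z_{k+1}\|^2\ge\frac{\lambda_k^2}{\|\mathcal A(W_{k+1})\|^2}\ge\frac{d}{256n}\|z_k\|^2.$$
Since (10) also gives $z_K=0$, this proves (4). Together with Lemma 6(ii), it shows that on $\mathcal E$,
$$h_k\ge\tfrac1{16}\sqrt{d/n}\,\|z_k\|\qquad\text{for all }k\le K. \tag{11}$$

We next verify (8). Fix $k$ with $k+r\le d/16$ and work on $\{K\ge k\}$, without conditioning on $\mathcal E$. Let $P$ project onto $\mathrm{col}(M)+\mathrm{span}(u_1,\dots,u_k)$, whose dimension $q$ is at most $d/16$. Put $s=h_k/\sqrt n$ and $\mathcal V=\mathrm{row}(PG_k)$. We claim that, except with probability $e^{-d/72}$,
$$\|(I-P)G_kx\|\ge\tfrac12s\sqrt d\,\|x\|\qquad\text{for all }x\in\mathcal V. \tag{12}$$

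Use the representation in Lemma 6(i). Every $S\in\mathcal S_k$ satisfies $PS=S$. Hence $\Pi_k\Xi$ is a function of $P\Xi$, and $(I-P)\Pi_k\Xi=0$. It follows that $\mathcal V$ is determined by $\mathcal F_k$ and $P\Xi$, and that
$$(I-P)G_k=(I-P)\bar G_k+s(I-P)\Xi.$$
Condition on $\mathcal F_k$ and $P\Xi$, which leaves the law of $(I-P)\Xi$ unchanged. Let $P'$ project onto the part of the range of $I-P$ that is orthogonal to $(I-P)\bar G_k\mathcal V$. Since $\dim\mathcal V\le q$, the rank of $P'$ is at least $d-2q$.

On $\mathcal V$ we have $P'G_k=sP'\Xi$. In orthonormal bases, this is $s$ times a standard Gaussian matrix with at least $d-2q$ rows and at most $q$ columns. Inequality (14) of Appendix B with $t=\sqrt d/6$ proves (12), because $\sqrt{7/8}-1/4-1/6>1/2$.

Now suppose that $\mathcal E$ and (12) hold and that $K\ge k+1$. Put $f=\|(I-P)u_{k+1}\|$. By (1), $v_{k+1}=x+x'$, where
$$x=\lambda_k^{-1}G_k^\top Pu_{k+1}\in\mathcal V,\qquad x'=\lambda_k^{-1}G_k^\top(I-P)u_{k+1}.$$
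Here $\|x'\|\le f$, so $\|x\|\ge1-f$. Using (1) again,
$$\lambda_kf=\|(I-P)G_kv_{k+1}\|\ge\tfrac12s\sqrt d\,(1-f)-\lambda_kf.$$
By (10) and (11), $s\sqrt d/(2\lambda_k)\ge d/(128n)$. Hence $2f\ge(1-f)d/(128n)$, and since $d\le n$ we obtain $f\ge d/(300n)$. The same argument applied to $G_k^\top$ gives this bound for $v_{k+1}$.

Take a union bound over at most $d/16$ values of $k$, the two sides, and the complement of $\mathcal E$. The total failure probability is at most $(d/8+2)e^{-d/72}\le de^{-d/72}$. Outside this event, (8) holds with $\phi=d/(300n)$ for all $j\le\min\{K,d/16-r\}$. Lemma 7 gives (5), because $2\log(300n/d)+1/2\le p$. ∎

**Proof of Proposition 4.** Put $E_j=M-X_j$ and $e_j=\|E_j\|_F$. Let $k<k'$ be consecutive terms of $k_0,\dots,k_\ell$. It suffices to show $e_{k'}\le C\delta e_k$. Here and below, $C$ depends only on $k'$ and $r$ and may change between occurrences.

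We have $\|z_j\|^2=\langle G_j,E_j\rangle$. If the algorithm stops before step $k'$, this identity and the RIP give $e_{k'}=0$. So assume that it does not. The RIP and polarization give, for $i\le j<k'$,
$$\max\{e_j,e_{j+1}\}\le\sqrt3\,e_i,\qquad \|G_j-E_j\|_{op}\le\delta e_j,\qquad \lambda_j\ge\frac{\|z_j\|^2}{\|E_j\|_*}\ge\frac{e_j}C.$$

Let $B_1,\dots,B_{k'}$ be the Gram–Schmidt orthonormalization of the atoms. Let $\widetilde W_{j+1}$ be the component of $W_{j+1}$ orthogonal to the earlier atoms. Since $G_j$ is orthogonal to those atoms,
$$\lambda_j=\langle z_j,\mathcal A(\widetilde W_{j+1})\rangle\le2e_j\|\widetilde W_{j+1}\|_F,$$
and therefore $\|\widetilde W_{j+1}\|_F\ge1/C$.

Let $\mathcal C$ be the space of matrices whose columns lie in $\mathrm{col}(M)+\mathrm{span}(u_1,\dots,u_k)$ and whose rows lie in $\mathrm{row}(M)+\mathrm{span}(v_1,\dots,v_k)$. Write $o(Y)=\mathrm{dist}(Y,\mathcal C)$. We show by induction on $j=k,\dots,k'-1$ that
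$$o(E_j)\le C\delta e_k\qquad\text{and}\qquad o(B_i)\le C\delta e_k/e_j\quad\text{for }i\le j+1.$$
Initially $o(E_k)=0$, and $o(B_i)=0$ for $i\le k$. Suppose the bounds hold for $E_j$ and $B_1,\dots,B_j$. By (1), each of $u_{j+1}$ and $v_{j+1}$ is within $(o(E_j)+\delta e_j)/\lambda_j$ of the corresponding subspace. Hence $o(W_{j+1})\le C\delta e_k/e_j$. The same bound follows for $B_{j+1}$, because $\|\widetilde W_{j+1}\|_F\ge1/C$.

The difference $E_{j+1}-E_j$ lies in $\mathrm{span}(B_1,\dots,B_{j+1})$ and has norm at most $3e_j$. Thus $o(E_{j+1})\le C\delta e_k$. Since $e_{j+1}\le\sqrt3\,e_j$, the bounds on the $B_i$ carry over to the next step, which completes the induction.

Finally, orthonormality gives $\sum_{i\le k'}o(B_i)^2\ge k'-\dim\mathcal C\ge1$. Hence $e_{k'-1}\le C\delta e_k$, and so $e_{k'}\le C\delta e_k$. ∎

The last proof treats the singular values of $M$ scale by scale, in the spirit of the analysis of OMP by T. Zhang (2011).

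**Proof of Theorem 5.** Let $M=\sum_{i=1}^r\sigma_ia_ib_i^\top$ be a singular value decomposition. For $k\le\bar k$, put $E_k=M-X_k$ and
$$\Delta_k=\|z_k\|^2-\|\varepsilon\|^2=2\langle G_k,E_k\rangle-\|\mathcal A(E_k)\|^2.$$
Let $P$ and $Q$ project onto $\mathrm{col}(X_k)$ and $\mathrm{row}(X_k)$, and set
$$w_i=\tfrac12\big(\|(I-P)a_i\|^2+\|(I-Q)b_i\|^2\big)\in[0,1].$$
By (3), $G_k=(I-P)G_k(I-Q)$. Therefore
$$\langle G_k,E_k\rangle=\langle G_k,M\rangle\le\lambda_k\sum_i\sigma_iw_i.$$
Moreover,
$$\|E_k\|_F^2\ge\tfrac12\big(\|(I-P)M\|_F^2+\|M(I-Q)\|_F^2\big)=\sum_i\sigma_i^2w_i.$$
Combining these inequalities with (C3) gives
$$\Delta_k\le\psi(\lambda_k),\qquad\text{where}\quad\psi(t)=\sum_{i=1}^r(2t\sigma_i-\mu\sigma_i^2)_+. \tag{13}$$
The line search in (3) gives $\Delta_k-\Delta_{k+1}\ge\lambda_k^2/L$.

Suppose that $\Delta_{\bar k}>0$. Then $\Delta_k>0$ for all $k<\bar k$, and (13) implies $\lambda_k>0$. Fix $t>0$, and let $j$ be the first index below $\bar k$ with $\lambda_j\le t$. Since $\psi$ is nondecreasing,
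$$\sum_{k<\bar k:\ \lambda_k\le t}\lambda_k^2\le L(\Delta_j-\Delta_{\bar k})\le L\psi(t).$$
The bound $L\psi(t)$ also holds when no such $j$ exists. Multiplying by $2t^{-3}$ and integrating over $t>0$ yields
$$\bar k\le L\sum_{i=1}^r\int_{\mu\sigma_i/2}^\infty\frac{2(2t\sigma_i-\mu\sigma_i^2)}{t^3}\,dt=\frac{4Lr}\mu.$$
This contradicts the definition of $\bar k$. Hence $\|z_{\bar k}\|\le\|\varepsilon\|$.

Since $z_{\bar k}=\mathcal A(E_{\bar k})+\varepsilon$, it follows that
$$\mu\|E_{\bar k}\|_F^2\le\|\mathcal A(E_{\bar k})\|^2\le2|\langle\mathcal A^*(\varepsilon),E_{\bar k}\rangle|\le2\sqrt{\bar k+r}\,\|\mathcal A^*(\varepsilon)\|_{op}\|E_{\bar k}\|_F,$$
which is the stated error bound. ∎

## Appendix B. Further technical details

We use the following standard facts about semialgebraic sets (see van den Dries, 1998, Chapter 4).

- A projection does not increase dimension, and the dimension of a finite union is the largest dimension of its members.
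- If $I\subset X\times Y$ is semialgebraic, then the set $X_j$ of points whose fiber has dimension $j$ is semialgebraic, and the part of $I$ over $X_j$ has dimension $\dim X_j+j$.
- A lower-dimensional semialgebraic subset of an affine space has Lebesgue measure zero.

We also use that the real points of a complex variety of dimension $j$ form a set of dimension at most $j$.

**Lemma 8.** *Let $d\ge4$, $M\ne0$ and $0\le k\le d^2-3d$. Let $Z_k$ be the set of $((u_j,v_j))_{j\le k}\in\Sigma^k$ for which $M,u_1v_1^\top,\dots,u_kv_k^\top$ are linearly dependent or span a subspace that is not regular. Then $Z_k$ is semialgebraic and $\dim Z_k<kN$.*

**Proof.** The set is semialgebraic by the facts above. We first make two observations.

*(a) If a subspace $\mathcal T\subset\mathbb R^{d\times d}$ has codimension greater than $d$, then $\{(a,b)\in\Sigma:ab^\top\in\mathcal T\}$ has dimension at most $N-2$.*

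This set is cut out by the bilinear forms $a^\top Yb$ with $Y\in\mathcal T^\perp$. A common irreducible factor of these forms over $\mathbb C$ would have bidegree $(1,0)$, $(0,1)$ or $(1,1)$. The bilinear multiples of such a factor form a space of dimension at most $d$, so no common factor exists. The common zero set in $\mathbb C^{2d}$ therefore contains no hypersurface, and its real points have dimension at most $2d-2$. The zero set is invariant under separate rescaling of $a$ and $b$. Its intersection with $\Sigma$ thus has dimension at most $2d-4=N-2$.

*(b) The set $\{(u,v)\in\Sigma:M\in T(u,v)\}$ has dimension at most $N-2$.*

If $M\in T(u,v)$, then $\mathrm{rank}(M)\le2$ and $(I-uu^\top)M(I-vv^\top)=0$. If $u\notin\mathrm{col}(M)$, then $I-uu^\top$ is injective on $\mathrm{col}(M)$. In that case $M(I-vv^\top)=0$, so $v\in\mathrm{row}(M)$. Thus one of $u$ and $v$ lies in a fixed subspace of dimension at most two. The set therefore has dimension at most $1+(d-1)\le N-2$.

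Now write $W_0=M$ and $W_j=u_jv_j^\top$. Linear dependence means that $W_j\in\mathrm{span}(W_0,\dots,W_{j-1})$ for some $j\ge1$. By (a), the dependent tuples form a set of dimension less than $kN$.

For regularity, let $\mathcal S=\mathrm{span}(W_0,\dots,W_k)$ and $T=T(u,v)$. We have
$$\dim(\mathcal S\cap T)\le k+1-\big(\dim(\mathcal S+T)-\dim T\big).$$
The right side is the number of indices $j\in\{0,\dots,k\}$ for which
$$W_j\in T+\mathrm{span}(W_0,\dots,W_{j-1}).$$
The space in this condition has dimension at most $2d-1+k\le d^2-d-1$.

Choose $(u,v),(u_1,v_1),\dots,(u_k,v_k)$ in this order. Imposing the condition at $j=0$ removes at least two dimensions from the choice of $(u,v)$, by (b). Imposing it at $j\ge1$ removes at least two from the choice of $(u_j,v_j)$, by (a). Taking the union over all sets of $i$ indices, the points of $\Sigma^{k+1}$ with $\dim(\mathcal S\cap T)\ge i$ form a set of dimension at most $(k+1)N-2i$.

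Consequently, the points of $\Sigma^k$ over which this set has a fiber of dimension greater than $N-2i$ form a set of dimension less than $kN$. A finite union over $i$ completes the proof. ∎

We call $(u,v)\in\Sigma$ a singular pair of $G$ if $Gv=\lambda u$ and $G^\top u=\lambda v$ for some real $\lambda$.

**Lemma 9.** *Let $\mathcal S$ be regular, let $\mathcal G$ be a translate of $\mathcal S^\perp$, and let $Z\subset\Sigma$ be semialgebraic with $\dim Z<N$. The matrices in $\mathcal G$ that have a singular pair in $Z$ form a set of Lebesgue measure zero in $\mathcal G$.*

**Proof.** Let $T^0$ be the orthogonal complement of $uv^\top$ in $T(u,v)$. It has dimension $N$, and $(u,v)$ is a singular pair of $G$ exactly when $G\perp T^0$.

Suppose $\dim(\mathcal S\cap T(u,v))=i$. The set $\{G\in\mathcal G:G\perp T^0\}$ is either empty or affine of dimension
$$\dim\mathcal G-N+\dim(\mathcal S\cap T^0)\le\dim\mathcal G-N+i.$$
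The pairs in $Z$ with $i=0$ form a set of dimension at most $N-1$. By regularity, those with a given $i\ge1$ form a set of dimension at most $N-2i$.

In both cases, the corresponding triples $(u,v,G)$ form a set of dimension at most $\dim\mathcal G-1$. Projecting onto $\mathcal G$ and taking a finite union over $i$ proves the lemma. ∎

For a standard Gaussian matrix $\Gamma$ of size $m\times q$ with $m\ge q$, Davidson and Szarek (2001, Theorem II.13) show that the smallest singular value satisfies
$$\mathbb P\big(\sigma_{\min}(\Gamma)\le\sqrt m-\sqrt q-t\big)\le e^{-t^2/2},\qquad t>0. \tag{14}$$

**Lemma 10.** *Assume (C2) and $d\le n\le d^2/4$. With probability at least $1-e^{-d/2}-e^{-d^2/32}$, we have $\|\mathcal A(uv^\top)\|\le4$ for all $(u,v)\in\Sigma$, and*
$$\tfrac14\sqrt{d/n}\,\|x\|\le\|\mathcal A^*(x)\|_{op}\le4\|x\|\qquad\text{for all }x\in\mathbb R^n.$$

**Proof.** The operator $\sqrt n\,\mathcal A^*$ is a standard Gaussian matrix of size $d^2\times n$. By (14) with $t=d/4$, we have $\|\mathcal A^*(x)\|_F\ge d\|x\|/(4\sqrt n)$ for all $x$, except with probability $e^{-d^2/32}$. The lower bound follows from $\|\cdot\|_{op}\ge\|\cdot\|_F/\sqrt d$.

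Both upper bounds state that the supremum of $\langle x,\mathcal A(uv^\top)\rangle$ over unit vectors $x,u,v$ is at most 4. For unit vectors,
$$\|x\otimes u\otimes v-x'\otimes u'\otimes v'\|^2\le\|x-x'\|^2+\|u-u'\|^2+\|v-v'\|^2,$$
because $a+b+c-abc\le2$ on $[-1,1]^3$. The Sudakov–Fernique inequality therefore bounds the expectation of $\sqrt n$ times the supremum by $\sqrt n+2\sqrt d$. By Gaussian concentration, $\sqrt n$ times the supremum is at most $\sqrt n+3\sqrt d\le4\sqrt n$, except with probability $e^{-d/2}$. ∎
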